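\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\hg}{\widehat g}
\newcommand{\hV}{\widehat V}
\newcommand{\hH}{\widehat H}
\newcommand{\hL}{\widehat L}
\newcommand{\head}[1]{\bigskip\centerline{#1}\medskip\noindent}
\newcommand{\pf}[1]{\par\smallskip\noindent{\it #1}\ }
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}
\title{\large\bf A LOCAL CONVERSE THEOREM FOR ENERGY SHAPING,\\
AND THE BALL AND BEAM SYSTEM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\head{1. THE MATCHING CONDITION}
This note gives a converse to the matching method of Auckly, {\it et al.}
(2000). Having solved the matching equations for a ball and beam, Andreev,
{\it et al.} (2000) ask how to choose a law of nearly optimal performance.
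They suggest searching among the laws whose closed loop has a special form.
Our purpose is to find out which laws such a search leaves out.

Take an $n$-dimensional configuration space with a metric $g$, a potential
$V$, and a friction force $c$ which is odd in the velocity. The system is
\begin{equation}\label{sys}
\nabla_{\dot\gamma}\dot\gamma+c(\dot\gamma)+{\rm grad}_\gamma V=f,
\qquad Pf=0,
\end{equation}
where $P$ is an orthogonal projection of constant rank $r$, with $0<r<n$.
There are $m=n-r$ actuators. {\it Throughout, all data and all control laws
are smooth, and $Pc=0$.} Center the coordinates at a configuration where the
system can be held at rest, and let the columns $b_i$ of $b(q)$ be a basis of
$\ker P$. Absorbing $c$ and the constant holding input into the control gives
\begin{equation}\label{loc}
\dot q=v,\qquad \dot v=a(q,v)+b(q)u,\qquad a(0,0)=0,
\end{equation}
where $a$ is a function of $q$ plus a quadratic form in $v$. Put $x=(q,v)$,
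$X_0=v\cdot\partial_q+a\cdot\partial_v$ and $B_i=b_i\cdot\partial_v$. A law
$u(x)$ with $u(0)=0$ produces the closed loop field $X=X_0+u\cdot B$. The
words {\it even} and {\it odd} refer to the map $v\mapsto-v$.

A {\it matching law} is one whose closed loop can be written as
\begin{equation}\label{match}
\widehat\nabla_{\dot\gamma}\dot\gamma+\widehat c(\dot\gamma)
+\widehat{\rm grad}_\gamma\hV=0 .
\end{equation}
One then tries $\hH=\frac12\hg(v,v)+\hV$ as a Lyapunov function. We work with
a wider class. An {\it energy} is a smooth even function $E$, defined near
$x=0$, with a nondegenerate minimum $E(0)=0$. Call $u$ an {\it energy shaping
law} if, near $0$,
\begin{equation}\label{es}
u=u_c-k\,BE,\qquad (X_0+u_c\cdot B)E=0,
\end{equation}
for some energy $E$, some even $u_c$, and some matrix function $k(x)$ with
$k+k^T>0$. Thus $u_c$ conserves $E$, the second term injects damping, and
$XE=-BE\cdot k\,BE\le0$.

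Such a closed loop is again a mechanical system. The Lagrangian
$$
\hL=-E(q,0)+\int_0^1\frac{E(q,tv)-E(q,0)}{t^2}\,dt
$$
is smooth and even, has $\hL_{vv}>0$ near $0$, and satisfies
$v\cdot\hL_v-\hL=E$. Since $E_v=\hL_{vv}v$, (\ref{es}) becomes
$$
\frac d{dt}\hL_v-\hL_q={\cal G}-\hL_{vv}\,b\,k\,b^T\hL_{vv}\,v ,
$$
where ${\cal G}=(X_0+u_c\cdot B)\hL_v-\hL_q$ is gyroscopic:
${\cal G}\cdot v=0$. Call the law {\it quadratic} if $E$ and $u_c$ are
polynomials of degree at most two in $v$. Quadratic laws are those of the
controlled Lagrangian and IDA-PBC methods, with a state dependent damping
gain (Chang, {\it et al.} (2002), Ortega, {\it et al.} (2002a)). In
(\ref{match}) one also requires ${\cal G}=0$ and odd damping.

Earlier papers mostly start from an energy and derive a law. For $r=1$, Chang
(2014) decides when at least one stabilizing quadratic law exists. Grillo,
{\it et al.} (2017) identify these laws with those obtained from Lyapunov
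functions of the form $\hH$. Massaroli, {\it et al.} (2021) tune shaping laws
numerically against a cost. In the opposite direction, Auckly and Kapitanski
(2000) and Andreev, {\it et al.} (2002) realize linear laws as linearizations
of matching laws, without requiring $\hH$ to be a Lyapunov function. Ortega,
{\it et al.} (2002b) put any asymptotically stable closed loop into
port-Hamiltonian form, but their Hamiltonian is a general Lyapunov function
and need not be the energy of any Lagrangian. Our main result is the
following.

\begin{theorem}\label{two}
Let $n=2$ and $m=1$. Every law which makes the origin of (\ref{loc})
exponentially stable is an energy shaping law near the origin.
\end{theorem}

For the general statement, write the linearized closed loop as
$\ddot q+D\dot q+Kq=0$, so that $D=-b\,\partial_vu(0)$. In statements about
the linearization, $b$ means $b(0)$.

\begin{theorem}\label{one}
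Let $r=1$. Suppose that $\ker D$ is spanned by a vector $Z$ for which
$Z,KZ,\dots,K^{n-1}Z$ is a basis. Then $u$ is an energy shaping law near the
origin if and only if there are constant matrices $\hg$ and $k$ such that
\begin{equation}\label{lin}
\hg\ \hbox{ and }\ \hg K\ \hbox{ are symmetric positive definite},\qquad
D=b\,k\,b^T\hg,\qquad k+k^T>0 .
\end{equation}
\end{theorem}

Nothing is assumed about the nonlinear terms of $u$. If the linearization of
(\ref{loc}) is controllable, the hypothesis on $Z$ holds for an open dense
set of gains. The next theorem shows that the dimensions in both results are
sharp.

\begin{theorem}\label{sharp}
Let $n\ge3$ and let the linearization of (\ref{loc}) be controllable.

{\rm(a)} If $r=1$, there is a nonempty open set of exponentially stabilizing
linear parts for which no law admits an energy with $XE\le0$.

{\rm(b)} If $r\ge2$, the $2$-jets of the exponentially stabilizing laws which
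admit an energy with $XE\le0$ form a set of measure zero.
\end{theorem}

Sections 2 and 3 contain the proofs. Section 4 measures the cost of using
quadratic laws only. Section 5 treats the ball and beam, and obtains large
basins of attraction within the original family (\ref{match}).

\head{2. THE CONSTRUCTION OF THE ENERGY}
Write $u=u_e-y$, with $u_e$ even and $y$ odd, and put $X_e=X_0+u_e\cdot B$.
Then $X=X_e-y\cdot B$. The fields $X_e$ and $B_i$ exchange even and odd
functions.

\begin{lemma}\label{red}
Let $\partial_vu(0)$ have rank $m$, and let $E$ be an energy. If $XE\le0$,
then
\begin{equation}\label{TG}
BE=Ty,\qquad X_eE=y^T\Gamma y
\end{equation}
for an even matrix function $T$ and an odd matrix function $\Gamma$.
Conversely, if (\ref{TG}) holds and $T(0)+T(0)^T>0$, then $u$ is an energy
shaping law with energy $E$.
\end{lemma}

\pf{Proof.} In $XE=X_eE-y\cdot BE$ the first term is odd and the second is
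even. So $XE\le0$ gives $|X_eE|\le y\cdot BE$. The components of $y$ are part
of a coordinate system. Hence $BE$ vanishes on $\{y=0\}$, and then $X_eE$
vanishes there to second order. Taylor's formula gives (\ref{TG}), and we may
replace $T$ by its even part and $\Gamma$ by its odd part. For the converse,
take
$$
u_c=u_e-T^{-T}\Gamma^Ty,\qquad k=(I-T^{-T}\Gamma^T)\,T^{-1}.
$$
Then (\ref{es}) holds, and $k(0)=T(0)^{-1}$ because $\Gamma(0)=0$. \qed

The next lemma restates a classical stability criterion.

\begin{lemma}\label{HB}
If $m=1$ and the linearized closed loop is exponentially stable, then
(\ref{lin}) holds. The eigenvalues of $K$ are simple and positive, and no
eigenvector of $K$ lies in $\ker D$.
\end{lemma}

\pf{Proof.} Write $D=bl^T$. The characteristic polynomial is
$\det(s^2+K)\,\bigl(1+s\,l^T(s^2+K)^{-1}b\bigr)$. By the Hermite--Biehler
theorem (Gantmacher (1959), Ch.~XV), a monic polynomial $p_0(s^2)+sp_1(s^2)$
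of degree $2n$ is Hurwitz exactly when
$p_1(t)/p_0(t)=\sum_{j=1}^n r_j/(t+\lambda_j)$, with distinct $\lambda_j>0$
and all $r_j>0$. Here the $\lambda_j$ are the eigenvalues of $K$, and
$r_j=l_jb^j$ in an eigenbasis. So every $l_j$ is nonzero, and we may take
$\hg={\rm diag}(l_j/b^j)$ and $k=1$. \qed

When $n=2$, the vector $Z$ spanning $\ker D$ is not an eigenvector of $K$, so
$Z,KZ$ is a basis. Thus Theorem \ref{two} follows from Lemma \ref{HB} and
Theorem \ref{one}.

\pf{Proof of Theorem \ref{one}.} The lowest order terms of (\ref{es}) give
(\ref{lin}), with $\hg=E_{vv}(0)$ and $\hg K=E_{qq}(0)$. Conversely, assume
(\ref{lin}). The idea is to identify $v$ with $-v$. This turns the
oscillatory motion on $\{y=0\}$ into a vector field without zeros, to which
the method of characteristics applies.

\pf{Step 1: reduction.} Normalize $\hg(Z,Z)=1$. The linear part of $y$ is
$y_1(v)=kb^T\hg v$, and $b^T\hg Z=0$. Choose a one-form $\tau(q)$ which
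annihilates all $b_i(q)$ and has $\tau(0)=\hg Z$. Put $p=\tau(v)$ and
$w=p^2/2$. Then $(q,p,y)$ are local coordinates, and $B_iq=0$, $B_ip=0$.

A smooth function of $(q,p)$ which is even in $p$ is the restriction to
$w\ge0$ of a smooth function of $(q,w)$ (Whitney (1943)). An odd one is $p$
times an even one. By parity, therefore,
\begin{align*}
v&=p\,\beta_0+\textstyle\sum_i y_i\beta_i+O(|y|^2),\\
X_ep&=\phi_0+p\textstyle\sum_i y_i\phi_i+O(|y|^2),\\
X_ey&=\eta+O(|y|),
\end{align*}
where the $\beta_i$, the $\phi_i$ and $\eta=(\eta_1,\dots,\eta_m)$ are smooth
functions of $(q,w)$ on a full neighborhood of $0\in\R^{n+1}$. On this
neighborhood define
$$
Y_0=\beta_0\cdot\partial_q+\phi_0\,\partial_w,\qquad
Y_i=\beta_i\cdot\partial_q+2w\phi_i\,\partial_w\quad(1\le i\le m).
$$
We seek $E$ in a form familiar from feedback passivation (Byrnes,
{\it et al.} (1991)),
\begin{equation}\label{ans}
E=F(q,w)+\tfrac12\,y^TG(q,w)\,y,\qquad G=G^T .
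\end{equation}
Then $BE=Ty$, with $T=(B_iy_j)\,G$ even, and
$$
X_eE=p\,Y_0F+\textstyle\sum_iy_i\bigl(Y_iF+(G\eta)_i\bigr)+O(|y|^2).
$$
So (\ref{TG}) holds, with $\Gamma$ odd, as soon as
\begin{equation}\label{FG}
Y_0F=0,\qquad Y_iF=-(G\eta)_i\quad(1\le i\le m).
\end{equation}

\pf{Step 2: the data at the origin.} We have $\phi_0(0)=0$ and
$\beta_0(0)=Z$. The vectors $Z,\beta_1(0),\dots,\beta_m(0)$ form the basis
dual to the linear parts of $(p,y)$. So $Y_0,\dots,Y_m$ span the hyperplane
$dw=0$ at the origin. Next, $\eta(0)=0$, and $\partial_q\eta(0)=-kb^T\hg K$
has rank $m$. Hence $S=\{\eta=0\}$ is a surface, of dimension $n+1-m=2$, and
$dw$ does not vanish on $T_0S$. Use coordinates $(\sigma,\eta)$ with
$\sigma\in\R^2$.

Along $S$, put $\zeta=Y_0\eta$, and let $N$ be the matrix with columns
$Y_1\eta,\dots,Y_m\eta$. Let $\beta$ have columns $\beta_1,\dots,\beta_m$. At
the origin,
$$
KZ\equiv-\beta\zeta,\qquad K\beta\equiv-\beta N\pmod{\R Z}.
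$$
If a subspace $U\subset\R^m$ contains $\zeta(0)$ and is $N(0)$-invariant,
then $\R Z+\beta U$ is $K$-invariant, and so $U=\R^m$. Thus
\begin{equation}\label{cyc}
\hbox{the vectors }N^j\zeta,\ j\ge0,\hbox{ span }\R^m\hbox{ at the origin.}
\end{equation}
In particular $\zeta(0)\ne0$. The hypersurface
${\cal H}=\{\zeta(0)\cdot\eta=0\}$ contains $S$ and is transverse to $Y_0$.
Every function on $\cal H$ extends uniquely to a local solution of $Y_0F=0$.

\pf{Step 3: first derivatives along $S$.} Let $\omega$ be a one-form which
annihilates $Y_0,\dots,Y_m$ and has $\omega(0)=dw$. Its pullback to $S$ is a
nonvanishing one-form on a surface, so it has an integrating factor. After
multiplying $\omega$ by a function equal to $1$ at the origin, the pullback
is $dF_S$, with $F_S(0)=0$. Prescribe
$$
F=F_S(\sigma)+\textstyle\sum_j\omega_{(\sigma,0)}(\partial_{\eta_j})\,\eta_j
\quad\hbox{on }{\cal H},
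$$
and extend by $Y_0F=0$. At points of $S$ the forms $dF$ and $\omega$ agree on
$T{\cal H}$ and on $Y_0$, so they are equal. Therefore $Y_iF=0$ on $S$, and
$$
Y_iF=-\bigl(M(\sigma)\eta\bigr)_i+O(|\eta|^2)
$$
for a smooth $m\times m$ matrix $M$.

\pf{Step 4: second derivatives along $S$.} We correct $F$ so that $M$ becomes
symmetric. Let $h(\sigma)$ be a symmetric matrix with $h\zeta=0$. Let $F_h$
solve $Y_0F_h=0$ and equal $\frac12\eta^Th\eta$ on $\cal H$. Both $F_h$ and
$dF_h$ vanish on $S$, so $F_h=\frac12\eta^Th'\eta+O(|\eta|^3)$ with $h'$
symmetric. The forms $h'$ and $h$ agree on $\zeta(0)^\perp$, and $Y_0F_h=0$
gives $h'\zeta=0$. Hence $h'=h$, and adding $F_h$ to $F$ replaces $M$ by
$M-N^Th$. We must solve
$$
N^Th-hN=M-M^T,\qquad h=h^T,\quad h\zeta=0 .
$$
The admissible $h$ and the skew matrices both form spaces of dimension
$m(m-1)/2$. If $N^Th=hN$ and $h\zeta=0$, then $hN^j\zeta=(N^T)^jh\zeta=0$ for
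all $j$. At the origin this forces $h=0$, by (\ref{cyc}). So the linear
system is invertible near the origin and has a smooth solution $h(\sigma)$.

With $M$ symmetric, write $Y_iF=-(M\eta)_i-\sum_{j,l}R_{ijl}\eta_j\eta_l$,
where the $R_{ijl}$ are smooth and symmetric in $j,l$. Then
$$
G_{ij}=M_{ij}+\textstyle\sum_l\,(R_{ijl}+R_{jil}-R_{lij})\,\eta_l
$$
is symmetric and solves (\ref{FG}). (A similar symmetrization is used for
gradient flows by Brooks and Maas (2024).)

\pf{Step 5: positivity.} Since $F(0)=0$ and $dF(0)=dw$, the function
(\ref{ans}) begins with a quadratic form $\frac12q^T\Pi q+\frac12v^Tg'v$, in
which $g'Z=\tau(0)=\hg Z$. By (\ref{TG}), $X_eE=O(|x|^3)$, and this says that
$g'K=\Pi$. So $g'K$ and $\hg K$ are both symmetric, and
$$
(g'-\hg)K^jZ=(K^T)^j(g'-\hg)Z=0\quad\hbox{for all }j .
$$
Thus $g'=\hg$ and $\Pi=\hg K$, and $E$ is an energy. The linear part of $BE$
is $b^T\hg v$, so $T(0)=k^{-1}$. Lemma \ref{red} completes the proof. \qed

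The test (\ref{lin}) is explicit. Up to a factor, the only candidate for
$\hg$ is given by $\hg(K^iZ,K^jZ)=\tau(K^{i+j}Z)$, and $D$ then determines
$k$. What remains is the positivity of three matrices, which is an open
condition. So a law which meets the conditions of Theorem \ref{one} is still
an exact energy shaping law, for a new energy, after a small change in the
law or in the model (\ref{loc}).

Theorem \ref{two} also has consequences which do not mention $E$. First, the
origin stays Lyapunov stable if the velocity is reversed at arbitrary
isolated instants. Second, the laws $u_e-\lambda y$, $\lambda\ge1$, have a
common neighborhood of attraction. Indeed, for each of them
$\dot E=XE-(\lambda-1)Ty^2\le XE$. Their trajectories inside $\{y=0\}$ are
trajectories of $X$, so LaSalle's principle applies on one fixed sublevel set
of $E$.

\head{3. MORE DEGREES OF FREEDOM}
We prove Theorem \ref{sharp}. Let an energy with $XE\le0$ have the quadratic
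part $E_2=\frac12q^T\Pi q+\frac12v^T\hg v$. Then
$v^T(\Pi-\hg K)q-v^T\hg Dv\le0$ for all $q,v$, so $\Pi=\hg K$. In particular
the spectrum of $K$ is real.

\pf{The case $r=1$.} By controllability there are linear coordinates in which
the linearized unactuated equation is $\ddot q^1+q^2=0$. The other
accelerations can be assigned freely. Stabilize the pair $(q^1,q^2)$ by
itself. By Lemma \ref{HB}, its block of $K$ has eigenvalues
$0<\lambda<\lambda'$. For $j\ge3$ impose $\ddot q^j+\dot q^j+\lambda q^j=0$.
Now add $\varepsilon q^3$ to the left side of the second equation, and
$\varepsilon q^1$ to that of the third. For small $\varepsilon\ne0$ the
system is still exponentially stable. But $\det(t-K)$ has the factor
$(t-\lambda)^2(t-\lambda')-\varepsilon^2$, which has nonreal roots. Both
properties persist for nearby gains.

\pf{The case $r\ge2$, $m\ge2$.} Outside a null set of gains, $\partial_vu(0)$
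has rank $m$ and, by pole placement, $K$ has simple spectrum. Fix such a $K$.
A positive $\hg$ with $\hg K$ symmetric is diagonal in a real eigenbasis of
$K$, so up to scale it depends on $n-1$ parameters. By Lemma \ref{red},
$\ker\partial_vu(0)=\ker b^T\hg$. The $r$-planes in $\R^n$ form a manifold of
dimension
$$
mr=n-1+(m-1)(r-1)>n-1 .
$$
So the admissible matrices $\partial_vu(0)$ form a null set.

\pf{The case $r\ge2$, $m=1$.} By Lemma \ref{HB} there is no linear
obstruction. Here subscripts on $E$, $u$, $y$ denote homogeneous Taylor
terms. Fix a stabilizing linear part. Let $A$ and $A_e$ be the linear parts
of $X$ and $X_e$, and put $B^0=B(0)$. Since $B^0y_1={\rm tr}\,D>0$, we have
$T(0)>0$ in (\ref{TG}). Scale $E$ so that $T(0)=1$. Then $A_eE_2=0$,
$B^0E_2=y_1$ and $AE_2=-y_1^2$. The last equation determines $E_2$.

Let $u$ and $u'$ both admit energies, and let them have this linear part and
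the same odd quadratic part. Put $\delta=u_2-u_2'$ and $H=E_3-E_3'$.
Subtracting the two versions of (\ref{TG}) gives
$$
B^0H\equiv0\pmod{y_1},\qquad A_eH+\delta y_1\equiv0\pmod{y_1^2}.
$$
Use linear coordinates $(z,y_1)$, where $z$ is the projection along $B^0$ to
$\Sigma=\{y_1=0\}$. Then $A_e=A_\Sigma+y_1C+\eta\,\partial_{y_1}$. Here
$A_\Sigma$ is a linear field on $\Sigma$, $C$ is a constant field on
$\Sigma$, and $\eta=-y_1(Kq)$. The first congruence gives
$H=H_0(z)+O(y_1^2)$. The second then gives
\begin{equation}\label{obs}
A_\Sigma H_0=0,\qquad \delta=-CH_0\ \hbox{ on }\ \{y_1=\eta=0\}.
\end{equation}

We count the cubic solutions of the first equation. The field $A_\Sigma$
preserves the definite form $E_2|_\Sigma$, so it is diagonalizable over
$\mathbb C$ with imaginary spectrum. A multiple eigenvalue would have an
eigenvector with $\eta=0$. That would be an eigenvector of $A$ with imaginary
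eigenvalue, which is impossible. So the eigenvalues are
$0,\pm i\nu_1,\dots,\pm i\nu_{n-1}$, with $0<\nu_1<\dots<\nu_{n-1}$. In
eigencoordinates the invariant cubic monomials are $z_0^3$, the
$z_0z_j\bar z_j$, and the $z_iz_j\bar z_l$ with $\nu_i+\nu_j=\nu_l$ together
with their conjugates. Monomials of the last kind have $i\le j\le n-2$. So
$H_0$ lies in a space of dimension at most $n+(n-1)(n-2)$.

The even quadratic forms on $\{y_1=\eta=0\}$ make up a space of dimension
$n(n-1)$, which is larger by $n-2>0$. By (\ref{obs}), once the linear and odd
quadratic parts are fixed, the admissible even quadratic parts lie in a
proper affine subspace.

In the last two cases we used only polynomial equations and inequalities in
finitely many Taylor coefficients. They define a semialgebraic set of
$2$-jets, and Fubini's theorem gives (b). \qed

\head{4. PERFORMANCE}
By Theorem \ref{two}, with two degrees of freedom a search among energy
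shaping laws misses no exponentially stabilizing germ, whatever the measure
of performance. We now ask what is lost by keeping the kinetic energy
quadratic.

\begin{theorem}\label{jet}
Let $r=1$. Every energy shaping law agrees, up to $O(|x|^3)$, with a
quadratic one. In particular, for $n=2$ this is true of every exponentially
stabilizing law. In general $O(|x|^3)$ cannot be replaced by $O(|x|^4)$.
\end{theorem}

\pf{Proof.} Let $\hH=\hV+\frac12\hg(v,v)$ and $u_c'$ be the Taylor
polynomials of degree two in $v$ of $E$ and $u_c$. Both remainders are
$O(|v|^4)$. With $X'=X_0+u_c'\cdot B$, (\ref{es}) gives
$X'\hH=O(|x||v|^3)$. So $X'\hH$ is a cubic form in $v$ whose coefficients
vanish at $q=0$.

Let $Z(q)$ be a $\hg$-unit field which is $\hg$-orthogonal to the $b_i$, and
put $p=\hg(Z,v)$. On the set $\{v=pZ\}$ we have $X'\hH=\rho(q)p^3$ and
$X'p=f_0(q)+f_2(q)p^2$, with $\rho(0)=f_0(0)=0$. Solve
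$$
\tfrac12Z\mu+f_2\mu=-\rho,\qquad ZU=-f_0\mu,
$$
with zero data on a hyperplane through $0$ transverse to $Z$. Then
$\mu=O(|q|^2)$ and $U=O(|q|^4)$. Put $\widetilde E=\hH+U+\frac12\mu p^2$, so
that $B\widetilde E=b^T\hg v$.

The function $X'\widetilde E$ is an odd polynomial of degree at most three in
$v$. It is $O(|x|^4)$, and it vanishes on $\{v=pZ\}=\{B\widetilde E=0\}$.
Divide term by term in the linear fiber coordinates $(p,B\widetilde E)$. This
gives $X'\widetilde E=\delta\cdot B\widetilde E$, where $\delta=O(|x|^3)$ is
even and of degree at most two in $v$. The required law is
$u_c'-\delta-k\,B\widetilde E$.

For the last assertion, the odd part of a quadratic law vanishes on the line
$\{q=0,\ v\in\ker D\}$. Adding $p^3$ to a stabilizing linear law violates
this at third order. \qed

Now let $n=2$, let the linearization of (\ref{loc}) be controllable, and
consider the cost
$$
J_u(x)=\int_0^\infty\bigl(\ell(x(t))+\tfrac12u^2\bigr)\,dt ,
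$$
where $\ell$ has a nondegenerate minimum $\ell(0)=0$. Near $0$ there is a
solution $J_*$ of $X_0J_*-\frac12(BJ_*)^2+\ell=0$, with $J_*(0)=0$, for which
$u_*=-BJ_*$ is exponentially stabilizing and locally optimal (Lukes (1969)).
It is smooth, since the graph of $dJ_*$ is a stable manifold.

\begin{corollary}
In this setting $u_*$ is an energy shaping law near $0$, and some quadratic
law has $J_u=J_*+O(|x|^6)$. Unless the cubic part of $\ell$ lies in a proper
affine subspace, determined by the system and the quadratic part of $\ell$,
no exponentially stabilizing linear law has $J_u=J_*+o(|x|^4)$.
\end{corollary}

\pf{Proof.} For an exponentially stabilizing $u$, completing the square gives
$J_u-J_*=\frac12\int_0^\infty(u-u_*)^2dt$. If the lowest Taylor term $d$ of
$u-u_*$ has degree $j$, this equals
$\frac12\int_0^\infty d(e^{tA}x)^2dt+o(|x|^{2j})$. The integral is a nonzero
form of degree $2j$. By Theorems \ref{two} and \ref{jet}, it remains to see
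when $u_*$ has no quadratic term.

Let $A$ now be the linear part of the optimal closed loop. Adding a cubic $Q$
to $\ell$ adds to the cubic part of $J_*$ the solution $H$ of $AH=-Q$. It
adds $-B^0H$ to the quadratic part of $u_*$. If $B^0H=0$, then
$(B^0)^2Q=0$, because $[B^0,A]$ is a constant field. So the quadratic part of
$u_*$ is a nonconstant affine function of the cubic part of $\ell$. \qed

\head{5. THE BALL AND BEAM SYSTEM}
We keep the notation of Andreev, {\it et al.} (2000). The ball is at $s$, the
servo angle is $\theta$, and the beam angle is $\alpha(\theta)$, with
$\alpha(0)=0$ and $\alpha'(0)\ne0$. The target is $s=s_0$, $\theta=0$. With
$z=s+\alpha$, the unactuated equation is
\begin{equation}\label{bb}
\ddot z=\tfrac52\,s\,\dot\alpha^2-\sin\alpha .
\end{equation}
Every second order system which includes (\ref{bb}) is the closed loop of
exactly one law. The friction $a_7\dot\theta$ acts on the servo only, so
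$Pc=0$.

\pf{The energy of a linear law.} Suppose that the torque
$a_8+K_{bp}(s-s_0)+K_{ap}\theta+K_{bd}\dot s+K_{ad}\dot\theta$ is
exponentially stabilizing. By Theorem \ref{two} it has an energy, which can
be computed. In (\ref{lin}), scale $\hg$ and $Z$ so that $\hg Z=dz$ and
$dz(Z)=1$. The linearization of (\ref{bb}) gives $dz\circ K=d\alpha$, so
\begin{equation}\label{Zpos}
\hg KZ=d\alpha,\qquad d\alpha(Z)>0 .
\end{equation}
In particular $K_{bd}\ne0$. Put $\kappa=(a_7-K_{ad})/K_{bd}$,
$\xi=s-s_0-\kappa\theta$ and $\Delta=\kappa+\alpha'$. We may take $p=\dot z$
and, up to a constant factor, $y=\dot\xi$. Then $p=y+\Delta\dot\theta$, so
$\Delta(0)\neq0$. In the coordinates $(\xi,\theta,w)$,
$$
Y_0=\frac1\Delta\,\partial_\theta
+\Bigl(\frac{5s\alpha'^2w}{\Delta^2}-\sin\alpha\Bigr)\partial_w,\qquad
Y_1=\partial_\xi-\frac1\Delta\,\partial_\theta
-\frac{10s\alpha'^2w}{\Delta^2}\,\partial_w .
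$$
The field $Y_0$ has the first integrals $\xi$ and
$$
e=\Phi w+\int_0^\theta\Phi\,\Delta\sin\alpha\,d\theta,\qquad
\Phi=\exp\Bigl(-5\int_0^\theta\frac{s\alpha'^2}{\Delta}\,d\theta\Bigr),
$$
where $\xi$ is held fixed in the integrals. This is the known integral of the
virtual constraint $\xi={\rm const}$ (Shiriaev, {\it et al.} (2005)). Let
$\eta$ be the closed loop value of $\ddot\xi$ at $\dot\xi=0$,
$\dot\theta^2=2w/\Delta^2$. Then $(\xi,e)$ are coordinates on $\{\eta=0\}$.
Let $F(\xi,e)$ be the first integral of
$$
\frac{de}{d\xi}=Y_1e\,\big|_{\eta=0}
$$
with $F(0,e)=e$. The energy is $E=F-\frac12(Y_1F/\eta)\,\dot\xi^2$. It takes
two quadratures and one scalar ordinary differential equation, and $s_0=0$ is
allowed.

\pf{Large basins.} Andreev, {\it et al.} (2002) report that the linear law
seemed to stabilize more initial conditions than their matching law with the
same linearization. Large basins are known for a related model when
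gyroscopic terms are used (Ortega, {\it et al.} (2002a)). We show that the
family (\ref{match}) already provides them. Let $I\ni0$ be an open interval
on which $\alpha'\ne0$ and $|\alpha|<\pi/2$. The {\it working range} is the
set of states with $s>0$, $\theta\in I$, and arbitrary velocities. No bound
is placed on $s$ from above, or on the torque.

\begin{theorem}\label{basin}
Let $s_0>0$. Fix an exponentially stabilizing linear law and a compact subset
$\cal K$ of the working range. There is a matching law (\ref{match}) with
that linearization for which every trajectory starting in $\cal K$ stays in
the working range and tends to the equilibrium. Along these trajectories
$\hg$ is positive definite and $\hH$ is nonincreasing.
\end{theorem}

\pf{Proof. Step 1: the family.} Use $\alpha$ in place of $\theta$. Given a
function $\nu(\alpha)>0$, put
$$
\mu=\exp\Bigl(5\int_0^\alpha\nu\Bigr),\qquad
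\psi=\exp\Bigl(-\int_0^\alpha\frac1\nu\Bigr),\qquad
\xi=\psi s+\int_0^\alpha\psi ,
$$
and regard $s$ as a function of $(\xi,\alpha)$. Given also a constant $h>0$
and a function $W$, put
$$
\hg=\frac{dz^2}\mu+\chi\,d\xi^2,\qquad
\chi=h+\int_0^\alpha\frac{5\nu}{\mu\psi^2},\qquad
\hV=W(\xi)+\int_0^\alpha
\frac{s(\xi,\varphi)\sin\varphi}{\nu(\varphi)\mu(\varphi)}\,d\varphi .
$$
Add the damping force $-c_0\dot\xi\,d\xi$, with $c_0>0$. This is a rewriting
of the solution of Andreev, {\it et al.} (2000), with $\mu_1=\mu$.

To check it, note that $d\xi=\psi\,(dz-s\,d\alpha/\nu)$. So $(z,\xi)$ are
local coordinates where $s>0$, and $\partial_z\alpha=\nu/s$,
$\partial_\xi\alpha=-\nu/(\psi s)$. The Lagrange equation for $z$, multiplied
by $\mu$, is
$$
\ddot z-5\nu\dot\alpha\dot z+\frac{5\nu^2}{2s}\,\dot z^2
-\frac{5\nu^2}{2s}\Bigl(\dot z-\frac{s\dot\alpha}\nu\Bigr)^2+\sin\alpha=0 ,
$$
which is (\ref{bb}). So we have a matching law wherever $s>0$ and $\chi>0$,
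and $d\hH/dt=-c_0\dot\xi^2$.

\pf{Step 2: the linearization.} Let $\hg_0$ be the matrix which Lemma
\ref{HB} attaches to the given linear law, scaled as in (\ref{Zpos}). Require
$\nu(0)=\nu_0$, where $\nu_0=s_0\,d\alpha(Z)>0$. Then $d\xi(Z)=0$ at the
equilibrium. From $\hg_0Z=dz$, (\ref{Zpos}) and (\ref{lin}) we get
$$
\hg_0=dz^2+h\,d\xi^2,\qquad
\hg_0K=W_2\,d\xi^2+\frac{s_0}{\nu_0}\,d\alpha^2,\qquad
\hg_0D=c_0\,d\xi^2,
$$
for positive constants $h,W_2,c_0$. Use these $h$ and $c_0$, and require
$W(s_0)=W'(s_0)=0$ and $W''(s_0)=W_2$. The matching law then has the given
linearization.

\pf{Step 3: an invariant set.} Enlarge $\cal K$ to contain the equilibrium.
Choose $\alpha_1<\alpha_2<\alpha_3<0<\alpha_4<\alpha_5$ in $\alpha(I)$, with
$\alpha_3<\alpha<\alpha_4$ on $\cal K$. On $[\alpha_3,\alpha_4]$ take a
smooth $\nu$ with $\nu(0)=\nu_0$, with $\varepsilon\le\nu\le\nu_0$, and with
$\nu=\varepsilon$ for $|\alpha|\ge\varepsilon$. The function $\psi$
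decreases, and $\psi=-\varepsilon\psi'$ for $|\alpha|\ge\varepsilon$. Hence
$$
\int_\alpha^{\alpha_4}\psi+\varepsilon\psi(\alpha_4)
\le3\varepsilon\psi(\alpha).
$$
Put $\xi_*=\int_0^{\alpha_4}\psi+\varepsilon\psi(\alpha_4)>0$. For small
$\varepsilon$ we have $\xi-\xi_*\ge\psi\,(s-3\varepsilon)>0$ on $\cal K$.
Since $\psi\ge1$ for $\alpha\le0$, we also have
$h-\chi(\alpha_3)\le\mu(\alpha_3)^{-1}-1<h/4$. Fix such an $\varepsilon$.

Choose $\xi_*<\xi_1<\xi_2$ with $\xi_1<\xi<\xi_2$ on $\cal K$. The number
$C=\max_{\cal K}\hH$ involves $W$ only on a compact subinterval of
$(\xi_1,\xi_2)$. So we can choose $W$ as in Step 2 with $W(\xi_1)>C$,
$W(\xi_2)>C$, and $(\xi-s_0)W'>0$ for $\xi\ne s_0$.

Extend $\nu$ by constants: $\nu_1\ge1$ on $[\alpha_1,\alpha_2]$, $\nu_2\le1$
on $(\alpha_2,\alpha_3)$, and $\nu_3\le\varepsilon$ on $(\alpha_4,\alpha_5]$.
This does not change $C$. On the rectangle
${\cal R}=[\xi_1,\xi_2]\times[\alpha_1,\alpha_5]$ we have
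$\psi s\ge\xi_1-\xi_*>0$ and $\hV\ge W\ge0$. Choose the constants in the
following order.
\begin{itemize}
\item On $[\alpha_4,\alpha_5]$ we have $s\ge\xi_1-\xi_*$, and $\mu$ is
bounded independently of $\nu_3$. For small $\nu_3$ this gives
$\hV(\xi,\alpha_5)>C$.
\item On $[\alpha_1,\alpha_2]$ we have $1/\mu\ge e^{5\nu_1(\alpha_2-\alpha)}$
and
$s\ge\psi^{-1}\int_\alpha^{\alpha_2}\psi\ge e^{-\pi/2}(\alpha_2-\alpha)$. For
large $\nu_1$, and every $\nu_2$, this gives
$$
\hV(\xi,\alpha_1)\ge\frac{e^{-\pi/2}|\sin\alpha_2|}{\nu_1}
\int_0^{\alpha_2-\alpha_1}t\,e^{5\nu_1t}\,dt>C .
$$
\item As $\nu_2\to0$, we have $\psi(\alpha_2)\to\infty$ while
$1/\mu(\alpha_1)$ stays bounded. So for small $\nu_2$,
$$
\chi(\alpha_3)-\chi(\alpha_1)\le
\frac1{\mu(\alpha_2)}-\frac1{\mu(\alpha_3)}
+\frac1{\mu(\alpha_1)\psi(\alpha_2)^2}<\frac h4 .
$$
\end{itemize}
Now $s>0$ and $\chi>0$ on $\cal R$, and $\hV>C$ on its boundary. These strict
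inequalities survive if we smooth the jumps of $\nu$ on short intervals
outside $(\alpha_3,\alpha_4)$. The states over $\cal R$ with $\hH\le C$ form
a compact, forward invariant set which contains $\cal K$.

\pf{Step 4: convergence.} By LaSalle's principle it suffices to show that the
equilibrium is the only complete trajectory in this set with $\dot\xi\equiv0$.
On such a trajectory the Lagrange equation for $\xi$ reads
\begin{equation}\label{las}
\frac{5\nu^2}{2\mu\psi s}\,\dot z^2=W'(\xi)+\Theta(\alpha),\qquad
\Theta=\int_0^\alpha\frac{\sin\varphi}{\nu\mu\psi}\,d\varphi
-\frac{\sin\alpha}{\mu\psi}.
\end{equation}
Here $\Theta'=(5\nu\sin\alpha-\cos\alpha)/(\mu\psi)$, which is negative for
$\alpha\le0$. The variable $\alpha$ moves conservatively in the well
$\hV(\xi,\cdot)$, whose only critical point is the minimum $\alpha=0$. If the
motion is not constant, it has a left turning point, where $\alpha<0$. There
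$\dot z=s\dot\alpha/\nu=0$, so both sides of (\ref{las}) vanish. Just
afterwards the right side is negative and the left side is not, a
contradiction. So $\alpha\equiv0$. Then (\ref{las}) gives $W'(\xi)=0$, that
is, $s=s_0$. \qed

\head{6. CONCLUSION}
With two degrees of freedom and no friction in the unactuated direction,
energy shaping places no local restriction on a smooth exponentially
stabilizing law. Quadratic laws come within $O(|x|^6)$ of the optimal cost of
Section 4, while linear laws generically lose a term of order $|x|^4$. With
two or more unactuated directions the restriction is severe.

The converse theorems are local, and they concern the class (\ref{es}), which
allows gyroscopic forces and nonquadratic energies. They are not claimed for
(\ref{match}). Theorem \ref{basin} does concern (\ref{match}), but it gives
no bound on the control effort. Two questions remain open: how large the
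domain of the energy of a given law can be made, and which basins matching
laws can attain when the torque is bounded.

\head{REFERENCES}
\begin{description}\setlength{\itemsep}{0pt}
\item Andreev, F., D. Auckly, L. Kapitanski, A. Kelkar and W. White (2000).
Matching control laws for a ball and beam system. arXiv:math/0003177.
\item Andreev, F., D. Auckly, S. Gosavi, L. Kapitanski, A. Kelkar and
W. White (2002). Matching, linear systems, and the ball and beam.
{\it Automatica}, {\bf 38}. arXiv:math/0006121.
\item Auckly, D. and L. Kapitanski (2000). Mathematical problems in the
control of underactuated systems. {\it CRM Proc. Lecture Notes}, {\bf 27}.
arXiv:math/9910134.
\item Auckly, D., L. Kapitanski and W. White (2000). Control of nonlinear
underactuated systems. {\it Commun. Pure Appl. Math.}, {\bf 53}, 354--369.
\item Brooks, M. and J. Maas (2024). Characterisation of gradient flows for a
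given functional. {\it Calc. Var. Partial Differential Equations}, {\bf 63}.
\item Byrnes, C. I., A. Isidori and J. C. Willems (1991). Passivity, feedback
equivalence, and the global stabilization of minimum phase nonlinear systems.
{\it IEEE Trans. Automat. Control}, {\bf 36}, 1228--1240.
\item Chang, D. E. (2014). On the method of interconnection and damping
assignment passivity-based control for the stabilization of mechanical
systems. {\it Regul. Chaotic Dyn.}, {\bf 19}, 556--575.
\item Chang, D. E., A. Bloch, N. Leonard, J. Marsden and C. Woolsey (2002).
The equivalence of controlled Lagrangian and controlled Hamiltonian systems.
{\it ESAIM Control Optim. Calc. Var.}, {\bf 8}, 393--422.
\item Gantmacher, F. R. (1959). {\it The Theory of Matrices}, Vol. 2.
Chelsea, New York.
\item Grillo, S., L. Salomone and M. Zuccalli (2017). On the relationship
between the energy shaping and the Lyapunov constraint based methods.
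{\it J. Geom. Mech.}, {\bf 9}. arXiv:1601.03975.
\item Lukes, D. L. (1969). Optimal regulation of nonlinear dynamical systems.
{\it SIAM J. Control}, {\bf 7}, 75--100.
\item Massaroli, S., M. Poli, F. Califano, J. Park, A. Yamashita and H. Asama
(2021). Optimal energy shaping via neural approximators. arXiv:2101.05537.
\item Ortega, R., M. Spong, F. G\'omez-Estern and G. Blankenstein (2002a).
Stabilization of a class of underactuated mechanical systems via
interconnection and damping assignment. {\it IEEE Trans. Automat. Control},
{\bf 47}, 1218--1233.
\item Ortega, R., A. van der Schaft, B. Maschke and G. Escobar (2002b).
Interconnection and damping assignment passivity-based control of
port-controlled Hamiltonian systems. {\it Automatica}, {\bf 38}, 585--596.
\item Shiriaev, A., J. Perram and C. Canudas-de-Wit (2005). Constructive tool
for orbital stabilization of underactuated nonlinear systems: virtual
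constraints approach. {\it IEEE Trans. Automat. Control}, {\bf 50},
1164--1176.
\item Whitney, H. (1943). Differentiable even functions.
{\it Duke Math. J.}, {\bf 10}, 159--160.
\end{description}

\end{document}
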